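# Optimal binning for totally positive inverse problems and a Bernstein inequality for arbitrary Chebyshev systems

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 65J20, 41A17, 41A50.

*Key words and phrases.* Ill-posed problems, white noise, histograms, total positivity, Chebyshev systems, Bernstein inequality.

**Abstract.** The recovery of $x$ from binned observations of $y_\delta=Ax+\delta\xi$ is studied for compact integral operators on the line with a totally positive kernel. For white noise, linear estimators and monotone source conditions in terms of $A^*A$, it is shown that $N>n$ bins with a suitable nonnegative weight come within a factor $1+cn/(N-n)$ of the best $n$ linear functionals. The constant is absolute, and the same bins serve all noise levels and all such source conditions. The proof rests on a Bernstein inequality valid for every Chebyshev system and every norm. This inequality also shows that $O(n)$ nodes discretize the $L_p$ norm on every $n$-dimensional Chebyshev space, for all $1\le p\le\infty$.

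## 1. Introduction

Let an unknown function $x$ be linked to the data by

$$y_\delta=Ax+\delta\xi,\qquad Ax(t)=\int a(t,\tau)x(\tau)\,d\nu(\tau),\tag{1.1}$$

where $\xi$ is random noise. Only finitely many numbers $(y_\delta,\varphi_i)$ can be recorded. Mathé and Pereverzev (1999) measure the effect of this restriction by

$$\Delta_{n,\delta}^2=\inf_{\varphi}\ \inf_{\hat x}\ \sup_{x\in\mathfrak M}\mathbf E\|x-\hat x\|^2.\tag{1.2}$$

Here $\varphi$ runs through all designs with at most $n$ elements, and $\hat x$ is linear in the recorded numbers.

For the usual source sets $\mathfrak M$ the best design consists of singular functions of $A$. These oscillate and are in general not localized. A detector, by contrast, collects the signal over an interval, possibly with a sensitivity $w\ge0$. Its design is

$$\varphi_i=w\chi_{J_i},\qquad J_1,\dots,J_N\ \text{disjoint intervals}.\tag{1.3}$$

We call (1.3) a *weighted histogram*, and an *ordinary histogram* if $w=1$. How many bins are needed to compete with the best $n$ functionals?

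Binned data were analysed for particular classes of operators by Nychka and Cox (1989) and by Johnstone and Silverman (1991). Mathé and Pereverzev (1999, 2006) obtain optimal orders for general designs, provided these satisfy a Jackson inequality adapted to the problem. That inequality has to be checked case by case. For ordinary histograms in Sobolev scales it fails beyond order one.

For exact data much more is known when the kernel is totally positive. Melkman and Micchelli (1978) showed, under a nondegeneracy condition, that $n$ point values of $Ax$ recover $Ax$, $\|x\|\le1$, as well as any $n$ functionals. See Pinkus (1985) for this theory, and Baranowski (2026) for a recent result on $n$-point schedules in $n$-dimensional models. The class includes the Laplace transform, Fujita's equation, Gaussian deconvolution, exponential families and Green's functions of positive Sturm–Liouville operators with separated boundary conditions. Under white noise point values are not defined, and narrow bins are very noisy, so these results do not transfer.

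We prove a counterpart for noisy data. For every totally positive kernel and all $N>n$ there is a weighted histogram with $N$ bins whose error is at most

$$\Big(1+\frac{cn}{N-n}\Big)\Delta_{n,\delta}$$

for all $\delta$ and all monotone source conditions in terms of $A^*A$ (Theorem 4.1). The constant $c$ is absolute. Neither smoothness of the kernel nor a degree of ill-posedness is assumed.

For white noise the weight cannot be omitted in general. For bounded doubly stochastic kernels, omitting it costs at most a logarithmic factor in the number of bins (Theorem 4.2). If the noise is measured in $L_1$, as is natural for probability densities, no weight is needed (Theorems 4.3 and 6.1).

The main step is geometric. If $u=(u_1,\dots,u_n)$ is a Chebyshev system, then **in every norm on $\mathbb R^n$ the curve $u/\|u\|$ has length at most $7.2\,(n-1)$** (Theorem 3.1). For a Chebyshev space $V\subset C^1[0,1]$ containing the constants this gives

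$$\int_0^1\max\{|f'(t)|:\ f\in V,\ \|f\|_\infty\le1\}\,dt\le7.2\,(n-1).\tag{1.4}$$

Thus, after a change of variable, every such space obeys Bernstein's inequality up to an absolute constant. For Euclidean norms the length bound is Crofton's formula, see Edelman and Kostlan (1995). Combined with John's theorem, that formula gives only order $n^{3/2}$ for general norms. We have not found the linear bound in the literature.

It follows that $O(n)$ nodes discretize the $L_p(\mu)$ norm on any $n$-dimensional Chebyshev space, uniformly in $p$ and $\mu$ (Theorem 3.2). Results of this type are known for polynomials with doubling weights, see Mastroianni and Totik (2000). General subspaces may require order $n^{p/2}$ nodes for $2<p<\infty$, and exponentially many for $p=\infty$, see Kashin et al. (2022).

The results concern one variable. Our bins depend on $A$, and for $p<\infty$ they come from a separation argument rather than a formula. Abel's kernel is not totally positive and is not covered.

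## 2. Setup

Let $\mu,\nu$ be Borel measures on real intervals, finite on compact subsets. By $\Omega$ we denote the interval carrying $\mu$, or a subset of full measure. *Bins* are intersections of $\Omega$ with disjoint intervals, and they need not cover $\Omega$. We write $\|\cdot\|_p$ for the norm of $L_p(\mu)$. For $p=\infty$ we use bounded functions and the supremum norm. All spaces are real.

The operator $A:L_2(\nu)\to L_2(\mu)$ is compact, with singular values $s_1\ge s_2\ge\dots$. Its kernel is *totally positive* if

$$\det\big(a(t_i,\tau_j)\big)_{i,j\le k}\ge0\quad\text{for all }k,\quad t_1<\dots<t_k,\quad \tau_1<\dots<\tau_k.$$

The solution lies in a source set

$$\mathfrak M=\{\psi((A^*A)^{1/2})v:\ \|v\|\le1\},\qquad \psi\text{ nondecreasing},\quad\psi(0)=0.\tag{2.1}$$

Powers $\psi$ give the balls of the Hilbert scale generated by $A^*A$.

*White noise* means $\mathbf E(f,\xi)=0$ and $\mathbf E(f,\xi)(g,\xi)=(f,g)$ in $L_2(\mu)$. A variable noise intensity is absorbed into $\mu$. A linear estimator is an operator $S$ of finite rank, and its error $e(S)$ is given by

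$$e(S)^2=b(S)^2+\delta^2\|S\|_{HS}^2,\qquad b(S)=\sup_{x\in\mathfrak M}\|x-SAx\|.$$

Hence $\Delta_{n,\delta}=\inf\{e(S):\operatorname{rank}S\le n\}$. If $Q$ is the orthogonal projector onto the span of a design $\varphi$, the error of that design is

$$\Delta_\delta(\varphi)=\inf\{e(S):\ S=SQ\}.$$

A Borel map $u=(u_1,\dots,u_n):\Omega\to\mathbb R^n$ with linearly independent components is a *Chebyshev system* if

$$\det\big(u(t_1),\dots,u(t_n)\big)\ge0\quad\text{whenever }t_1<\dots<t_n.\tag{2.2}$$

Such systems are often called weak Chebyshev systems. The span $V$ of the components is a *Chebyshev space*. Examples are polynomials, splines, exponential sums and trigonometric polynomials on a period. When we speak of a Chebyshev space in $L_p$, the components belong to $L_p$ and are independent there.

The following form of the oscillation theorem of Gantmacher and Krein needs no regularity.

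**Lemma 2.1.** *If the kernel is totally positive and $s_n>0$, then left singular functions $u_1,\dots,u_n$ belonging to $s_1,\dots,s_n$ can be chosen to form a Chebyshev system.*

*Proof.* Average the kernel over products of finitely many intervals. By compactness, this gives operators $A_m\to A$ in norm. Their matrices with respect to normalized indicators are totally positive, since the determinant is multilinear. By Whitney's density theorem (Pinkus (2010), Chapter 2), a small perturbation makes all minors strictly positive.

The $n$-th compound matrix of $A_mA_m^*$ then has positive entries. Its leading eigenvector consists of the $n\times n$ minors of the first $n$ left singular vectors. By Perron's theorem these minors have one sign. So the corresponding step functions $u^{(m)}_k$ satisfy (2.2), after a change of sign if necessary.

We have $u_k^{(m)}=s_k(A_m)^{-2}A_mA_m^*u_k^{(m)}$ and $s_k(A_m)\to s_k>0$. Hence a subsequence converges, in norm and almost everywhere, to orthonormal singular functions of $A$. Inequality (2.2) passes to the limit. ∎

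## 3. Approximation of Chebyshev spaces on few bins

We first replace an arbitrary norm, along the curve, by a seminorm of $\ell_1$ type. The length is then bounded by counting sign changes of a random element of $V$.

### 3.1. A travelling alternation

The construction follows a family of equioscillating elements of $V$, which plays the role of the translates of $\cos mt$. Such families go back to Zolotarev and to Karlin's oscillation theorems, see Karlin and Studden (1966). Each step below is an exchange of Remez type.

**Lemma 3.1.** *Let $2\le n\le M$. Suppose that any $n$ of the vectors $z^*,z_1,\dots,z_M\in\mathbb R^n$, taken in this order, have positive determinant, and that $\|z_i\|=1$ for $1\le i\le M$ in some norm. Then there are linear functionals $g_1,\dots,g_m$ such that $\|z\|_*=\sum_k|g_k(z)|$ satisfies $\|z_i\|_*\le1$ for all $i$, and*

$$\|\alpha z_i+\beta z_{i+1}\|_*\ge\max\{|\alpha+\beta|,\ \|\alpha z_i+\beta z_{i+1}\|\}\tag{3.1}$$

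*for all $\alpha,\beta\in\mathbb R$ and $i<M$.*

*Proof.* Extend the sequence to $i\in\mathbb Z$ by $z_{i+M}=(-1)^{n-1}z_i$. Then $\det(z_{i_1},\dots,z_{i_n})>0$ whenever $i_1<\dots<i_n<i_1+M$. By Cramer's rule, for $i_0<\dots<i_n<i_0+M$ there is a relation

$$\sum_{l=0}^n(-1)^l\lambda_lz_{i_l}=0\quad\text{with all }\lambda_l>0.\tag{3.2}$$

Let $P$ be the polytope of linear functionals $f$ with $|f(z_i)|\le1$ for all $i$. For $f\in P$ let $C(f)$ be the convex cone generated by the vectors $f(z_i)z_i$ with $|f(z_i)|=1$. The triangle inequality gives

$$f(z)\ge\|z\|\quad\text{for }z\in C(f).\tag{3.3}$$

A *state* consists of some $f\in P$ and a strictly increasing sequence of integers $(t_j)_{j\in\mathbb Z}$ such that

$$t_{j+n-1}=t_j+M,\qquad f(z_{t_j})=(-1)^j.$$

*Existence of a state.* Let $f$ maximize $f(z^*)$ on $P$. Then $z^*\in C(f)$, so $z^*$ is a positive combination of at most $n$ generators. Since the determinants do not vanish, exactly $n$ are needed. By Cramer's rule their signs $f(z_i)$ alternate. The first $n-1$ of their indices, extended periodically, give a state.

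*A move.* Given a state, put $h(z)=(-1)^{n-1}\det(z_{t_1},\dots,z_{t_{n-1}},z)$. Then

$$h(z_{t_j})=0,\qquad(-1)^jh(z_i)>0\quad\text{for }t_j<i<t_{j+1}.\tag{3.4}$$

Let $f'=f+sh$, where $s\ge0$ is maximal subject to $f'\in P$. By (3.4) there are $j$ and $i\in(t_j,t_{j+1})$ with $f'(z_i)=(-1)^j$.

We claim that $f'(z_{t_j+1})=(-1)^j$. If $i>t_j+1$, apply (3.2) to the indices

$$t_j<t_j+1<i<t_{j+1}<\dots<t_{j+n-2}.$$

It shows that $(-1)^jz_{t_j+1}\in C(f')$. The claim follows from (3.3) and $\|z_{t_j+1}\|=1$.

We may therefore increase $t_j$ and its periodic copies by one, and obtain a new state with functional $f'$. Note that $f'$ takes the values $(-1)^j$ on both the old and the new sequence.

*A cycle.* After each move the functional is a vertex of $P$. So eventually the same functional and the same set $\{t_j\}$ recur. At that moment $(t_j)$ has become $(t_{j+R})$ for some even $R>0$. Repeat the intervening moves periodically, and let $f_0,f_1,\dots,f_m=f_0$ be the functionals of one period. We take

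$$g_k=\frac{f_k-f_{k-1}}{2R}.$$

Thus $2R\|z\|_*$ is the variation of $k\mapsto f_k(z)$ over a period.

Fix $i$, and call a move a *crossing* if some $t_j$ steps from $i$ to $i+1$. A period contains exactly $R$ crossings, and the signs $\varepsilon=(-1)^j$ of successive crossings alternate. By (3.4), $f_k(z_i)$ is monotone between successive crossings. Hence $\|z_i\|_*\le1$.

The functional produced at a crossing equals $\varepsilon$ at both $z_i$ and $z_{i+1}$. This gives the bound $|\alpha+\beta|$ in (3.1).

*The remaining bound.* Consider a crossing of $t_j$, and follow the states from there until $t_{j-1}$ first reaches $i$. For each of these states, the cone generated by the vectors $(-1)^lz_{t_l}$ contains a nonzero vector of the quadrant spanned by $\varepsilon z_{i+1}$ and $-\varepsilon z_i$:

- If $t_{j-1}=i$, take $-\varepsilon z_i$.
- If $t_{j-1}<i$ and $t_j=i+1$, take $\varepsilon z_{i+1}$.
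- Otherwise apply (3.2) to $i<i+1<t_j<\dots<t_{j+n-2}$, and take $\varepsilon(\lambda_1z_{i+1}-\lambda_0z_i)$.

These vectors form a chain from $\varepsilon z_{i+1}$ to $-\varepsilon z_i$ within the quadrant. Two consecutive ones lie in a common cone $C(f_k)$. So these cones cover the quadrant. The cone at the crossing itself contains $\varepsilon z_i$ and $\varepsilon z_{i+1}$. Together they cover the half-plane $\varepsilon H$, where

$$H=\{\alpha z_i+\beta z_{i+1}:\ \beta\ge0\}.$$

Let $z\in H$. By (3.3), from each crossing until the next there is a $k$ with $\varepsilon f_k(z)\ge\|z\|$. As $\varepsilon$ alternates, the variation of $f_k(z)$ over a period is at least $2R\|z\|$. The case $z\in-H$ follows by symmetry. ∎

### 3.2. Estimate of the length

Let $g=\sum_k\gamma_kg_k$, where the $\gamma_k$ are independent standard Cauchy variables. The characteristic function of $g$ is $e^{-\|z\|_*}$. We count zeros by the Kac–Rice method, which Logan and Shepp (1968) applied to polynomials with Cauchy coefficients.

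**Lemma 3.2.** *In the situation of Lemma 3.1, for $i<M$,*

$$\mathbb P\{g(z_i)g(z_{i+1})<0\}\ge\frac{2\ln2}{\pi^2}\,\|z_{i+1}-z_i\|_*.$$

*Proof.* Put $v=z_{i+1}-z_i$, $d=\|v\|_*$ and $x_s=z_i+sv$ for $0\le s\le1$. Lemma 3.1 and the triangle inequality give $d>0$, $\|x_s\|_*=1$ and

$$\|\alpha x_s+\beta v\|_*\ge\max\{|\alpha|,\ |\beta|d-|\alpha|\}.\tag{3.5}$$

In particular $(g(x_s),g(v))$ has a continuous density $q_s$. The event in question is $0<-g(z_i)/g(v)<1$. By a change of variables its probability is

$$\int_0^1\int_{\mathbb R}|y|\,q_s(0,y)\,dy\,ds.$$

By Fourier inversion, $q_s(0,\cdot)$ is the inverse transform of the continuous integrable function

$$\Psi(\beta)=\frac1{2\pi}\int_{\mathbb R}e^{-\|\alpha x_s+\beta v\|_*}\,d\alpha.$$

Being nonnegative, $q_s(0,\cdot)$ is therefore integrable, and $\Psi(\beta)=\int q_s(0,y)\cos(\beta y)\,dy$.

We have $2\pi\Psi(0)=2$, and (3.5) gives $2\pi\Psi(\beta)\le4e^{-|\beta|d/2}-2e^{-|\beta|d}$. Using $|y|=\pi^{-1}\int(1-\cos\beta y)\beta^{-2}\,d\beta$, we obtain

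$$\int|y|\,q_s(0,y)\,dy=\frac1\pi\int\frac{\Psi(0)-\Psi(\beta)}{\beta^2}\,d\beta\ge\frac1{\pi^2}\int\frac{(1-e^{-|\beta|d/2})^2}{\beta^2}\,d\beta=\frac{2\ln2}{\pi^2}\,d.\qquad∎$$

**Theorem 3.1.** *Let $u:\Omega\to\mathbb R^n$ be a Chebyshev system and let $\|\cdot\|$ be any norm on $\mathbb R^n$. If $t_1<\dots<t_M$ and all $u(t_i)\ne0$, then*

$$\sum_{i<M}\Big\|\frac{u(t_{i+1})}{\|u(t_{i+1})\|}-\frac{u(t_i)}{\|u(t_i)\|}\Big\|\le\frac{\pi^2}{2\ln2}\,(n-1)\le7.2\,(n-1).$$

*Proof.* The case $n=1$ is trivial. Adding points does not decrease the sum, so we may assume that the $u(t_i)$ span $\mathbb R^n$.

For $0<q<1$ all minors of the matrix $(q^{(i-j)^2})$ are positive. By the Cauchy–Binet formula, the vectors

$$\sum_{j=1}^Mq^{(i-j)^2}u(t_j),\qquad i=0,\dots,M,$$

have positive ordered determinants. Normalize them and call them $z^*,z_1,\dots,z_M$.

By (3.2), a linear functional changes sign at most $n-1$ times along $z_1,\dots,z_M$. Lemmas 3.1 and 3.2 now yield

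$$\frac{2\ln2}{\pi^2}\sum_{i<M}\|z_{i+1}-z_i\|\le\sum_{i<M}\mathbb P\{g(z_i)g(z_{i+1})<0\}\le n-1.$$

Let $q\to0$. ∎

To obtain (1.4), use the norm dual to the uniform norm on $V$. If $1\in V$, then $\|u(t)\|=1$ for all $t$, and $\|u'(t)\|$ is the integrand in (1.4).

### 3.3. Choice of the bins

**Theorem 3.2.** *Let $1\le p\le\infty$, let $V$ be an $n$-dimensional Chebyshev space in $L_p$, and let $N\ge1$. There are at most $N$ bins $J$, nodes $t_J\in J$ and a nonnegative $w\in L_p$ such that*

$$\Big\|f-\sum_Jf(t_J)\,w\chi_J\Big\|_p\le\frac{30n}{N}\,\|f\|_p\qquad\text{for all }f\in V.\tag{3.6}$$

*For $p=\infty$ one can take $w\le1$.*

In particular, the $\ell_p$ norm of the numbers $\|w\chi_J\|_p\,f(t_J)$ differs from $\|f\|_p$ by at most $(30n/N)\|f\|_p$. This is a Marcinkiewicz–Zygmund inequality with $O(n)$ nodes.

*Proof.* We put $w=0$ where $u=0$ and disregard these points. Write $f_c=c\cdot u$ and $\Sigma=\{c:\|f_c\|_p=1\}$. The set $\Sigma$ is compact.

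Given a norm on $\mathbb R^n$ and an integer $k$, let $r=\|u\|$, and let $\ell(t)$ be the length of $u/r$ up to $t$. By Theorem 3.1, the function

$$\iota=\lfloor k\ell/(7.2n)\rfloor$$

is nondecreasing with values in $\{0,\dots,k-1\}$. On each of its level sets, called *cells*, the curve $u/r$ has length at most $7.2n/k$.

*The case $p=\infty$.* Take $\|z\|=\max_{c\in\Sigma}|c\cdot z|$ and $k=N$, and use the cells as bins. Then $|f_c|\le r\le1$ for $c\in\Sigma$. Choose $t_J$ with $r(t_J)\ge(1-n/N)\sup_Jr$, and put $w=r/\sup_Jr$ on $J$. For $t\in J$ and $f=f_c$,

$$|f(t)-f(t_J)w(t)|\le\Big|\frac{f(t)}{r(t)}-\frac{f(t_J)}{r(t_J)}\Big|+\frac nN\le\frac{8.2\,n}{N}.$$

From now on let $p<\infty$ and $k=\lceil N/2\rceil$.

*Step 1: an average bound.* With each norm associate the continuous function

$$E(c)=\sum_{\text{cells }I}\ \int_Ir^p\,d\mu\ \Big(\operatorname*{osc}_I\frac{f_c}{r}\Big)^p,\qquad c\in\Sigma.$$

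For a probability measure $\sigma$ of full support on $\Sigma$, take the norm

$$\|z\|_\sigma=\Big(\int|c\cdot z|^p\,d\sigma(c)\Big)^{1/p}.$$

Then $\int r^p\,d\mu=1$. On a finite subset of a cell, the oscillation is at most the sum of the absolute consecutive differences. By Minkowski's inequality its $L_p(\sigma)$ norm is therefore at most $7.2n/k$. The same holds on the whole cell, by monotone convergence along a countable dense set of values of $u/r$. Hence

$$\int E\,d\sigma\le(7.2n/k)^p.$$

*Step 2: a uniform bound for random cells.* Some finite convex combination of the functions $E$ is smaller than $(7.5n/k)^p$ everywhere on $\Sigma$. Otherwise, separation in $C(\Sigma)$ would give a probability measure against which every $E$ has integral at least $(7.5n/k)^p$. Mixing it with a small multiple of a measure of full support would contradict Step 1.

So there is a random pair $(r,\iota)$, taking finitely many values, such that

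$$\mathbf E\,E(c)\le(7.5n/k)^p\qquad\text{for all }c\in\Sigma.\tag{3.7}$$

*Step 3: fixed bins.* Let the bins be the level sets of $\lfloor2\,\mathbf E\iota\rfloor$. There are at most $2k-1\le N$ of them.

Each bin $J$ contains points $s\le t$ at which all realizations of $\iota$ attain their minimum and maximum over $J$, respectively. Since $\mathbf E(\iota(t)-\iota(s))<1/2$, the event $F_J$ that $J$ lies in a single cell has probability at least $1/2$.

Choose any $t_J\in J$ and put

$$w(t)=\mathbf E\big[r(t)/r(t_J)\,\big|\,F_J\big],\qquad t\in J.$$

Let $I(t)$ be the random cell containing $t$. Jensen's inequality gives

$$|f_c(t)-f_c(t_J)w(t)|^p\le2\,\mathbf E\Big[r(t)^p\Big(\operatorname*{osc}_{I(t)}\frac{f_c}r\Big)^p\Big].$$

Integrate and use (3.7). For $c\in\Sigma$, the left side of (3.6) is at most $2^{1/p}\cdot7.5n/k\le30n/N$. ∎

Without a weight, a logarithm appears.

**Theorem 3.3.** *Let $\mu$ be a probability measure and $V$ an $n$-dimensional Chebyshev space in $L_2$. Suppose that $1\in V$ and $\|f\|_\infty\le K\|f\|_2$ on $V$. Then for every $N$ there is an ordinary histogram with at most $N$ bins whose projector satisfies*

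$$\|f-Qf\|_2\le\frac{110\,n\log_2(4K)}{N}\,\|f\|_2,\qquad f\in V.$$

*Proof.* Put $L=\log_2(4K)$ and $k=\lceil N/2\rceil$. For $\sigma$ as in Step 1, the function $r=\|u\|_\sigma$ satisfies $r\le K$ and $\|r\|_2=1$. Let $e$ be the linear functional with $e(u(t))\equiv1$.

Apply Theorem 3.1 to the norms

$$\|z\|_\sigma+\lambda|e(z)|,\qquad\lambda=2^j,\quad0\le j\le\lceil\log_2K\rceil,$$

and add the corresponding length functions. This gives at most $k$ cells, on each of which every curve $u/(r+\lambda)$ has length at most $7.2nL/k$ in its own norm.

In a cell $I$ choose $t$ with $r(t)\le\inf_Ir+1$, and take the smallest admissible $\lambda\ge r(t)$. For $s\in I$ we have $\lambda\le2r(s)+2$. Put

$$D=\frac{u(s)}{r(s)+\lambda}-\frac{u(t)}{r(t)+\lambda}.$$

Then $u(s)-u(t)=(r(s)+\lambda)\big(D-e(D)u(t)\big)$, and so

$$\|u(s)-u(t)\|_\sigma\le(3r(s)+2)\cdot7.2nL/k.$$

Let $E(c)$ now denote the squared distance from $f_c$ to the functions that are constant on cells. We have shown that $\int E\,d\sigma\le(36nL/k)^2$. As in Step 2, there are random cells with $\mathbf E\,E(c)\le(37.5nL/k)^2$ on $\Sigma$.

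Choose the bins as in Step 3. Each lies in a single cell with probability at least $1/2$, so $\|f_c-Qf_c\|_2^2\le2\,\mathbf E\,E(c)$. Finally, $75\sqrt2<110$. ∎

## 4. Binned observations and $\Delta_{n,\delta}$

### 4.1. White noise

**Theorem 4.1.** *Let $A$ be compact with a totally positive kernel, let $s_n>0$, and let $\xi$ be white noise. For every $N>n$ there is a weighted histogram $\varphi$ with at most $N$ bins, depending only on $A$, $n$ and $N$, such that*

$$\Delta_\delta(\varphi)\le\Big(1+\frac{1300\,n}{N-n}\Big)\Delta_{n,\delta}$$

*for all $\delta\ge0$ and all source sets (2.1). For $N\ge60n$ the factor can be replaced by $1+35n/N$.*

Let $V$ be the span of the functions from Lemma 2.1, and let $\Pi$ be its orthogonal projector. Complete these functions to a singular system $Av_k=s_ku_k$.

The first lemma combines the filter of Pinsker (1980) with the reconstruction used in generalized sampling, see Adcock and Hansen (2012).

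**Lemma 4.1.** *Suppose that the projector of a design $\varphi$ satisfies $\|Qf\|\ge\gamma\|f\|$ on $V$, where $\gamma>0$. Put $\kappa=(\gamma^{-2}-1)^{1/2}$. Then $\Delta_\delta(\varphi)\le(1+\kappa)\Delta_{n,\delta}$.*

*Proof.* Let $G=(\Pi Q|_V)^{-1}\Pi Q$. Then $G=GQ$ and $G\Pi=\Pi$. On $V$ we have

$$I+(G-\Pi)(G-\Pi)^*=GG^*=(\Pi Q|_V)^{-1}\le\gamma^{-2}I.$$

Therefore $\|G-\Pi\|\le\kappa$.

Let $S$ have rank at most $n$, and write $b=b(S)$ and $\psi_k=\psi(s_k)$. Then $b\ge\psi_{n+1}$. Indeed, if $\psi_{n+1}>0$, then $SA$ annihilates an element of $\operatorname{span}\{v_1,\dots,v_{n+1}\}$ of norm $\psi_{n+1}$, and this element lies in $\mathfrak M$.

Testing with $x=\psi_kv_k$ gives

$$\|Su_k\|\ge\beta_k/s_k,\qquad\beta_k=(1-b/\psi_k)_+,$$

where $\beta_k=0$ if $\psi_k=0$. Since $\beta_k=0$ for $k>n$, the estimator

$$S_0=\sum_{k\le n}\beta_ks_k^{-1}(\cdot,u_k)v_k$$

satisfies $b(S_0)\le b$, $\|S_0\|_{HS}\le\|S\|_{HS}$ and $\|S_0\|\le1/s_n$.

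The estimator $S_0G$ uses only the design $\varphi$. For $x\in\mathfrak M$,

$$\|S_0GAx-S_0Ax\|=\|S_0(G-\Pi)(I-\Pi)Ax\|\le s_n^{-1}\kappa\,s_{n+1}\psi_{n+1}\le\kappa b.$$

Moreover $\|S_0G\|_{HS}\le(1+\kappa)\|S\|_{HS}$. Thus $e(S_0G)\le(1+\kappa)e(S)$. ∎

To bring $N$ close to $n$ we use the dual set sparsification lemma of Boutsidis, Drineas and Magdon-Ismail (2014), with the unit vectors as second set. It extends a theorem of Batson, Spielman and Srivastava.

**Lemma 4.2.** *Let $y_1,\dots,y_{N'}\in\mathbb R^n$ satisfy $\sum y_iy_i^{T}=I$, and let $n<N\le N'$. There are weights $0\le\omega_i\le(1+\sqrt{N'/N})^2$, at most $N$ of them nonzero, such that*

$$\sum\omega_iy_iy_i^T\ge(1-\sqrt{n/N})^2I.$$

*Proof of Theorem 4.1.* Let $N\ge60n$ and $\eta=30n/N\le1/2$. Theorem 3.2 with $p=2$ gives a weighted histogram with $\|f-Qf\|\le\eta\|f\|$ on $V$. Lemma 4.1 applies with $\gamma^2=1-\eta^2$, and $\kappa\le2\eta/\sqrt3\le35n/N$.

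Now let $n<N<60n$. Start with the histogram just constructed for $60n$ bins. Its nonzero elements, normalized, form an orthonormal system $\varphi_1,\dots,\varphi_{N'}$.

If $N'\le N$, keep all of them. Otherwise apply Lemma 4.2 to their projections onto the $n$-dimensional space $QV$, and keep those with $\omega_i\ne0$. In both cases the new projector $Q'$ satisfies, for $f\in V$,

$$\|Q'f\|\ge\frac{1-\sqrt{n/N}}{1+\sqrt{60}}\cdot\frac{\sqrt3}2\,\|f\|\ge\frac{N-n}{21N}\,\|f\|.$$

Lemma 4.1 applies with $\kappa\le21N/(N-n)\le1300n/(N-n)$. ∎

**Theorem 4.2.** *In the situation of Theorem 4.1, let $\mu,\nu$ be probability measures. Assume that $A1=1$, $A^*1=1$, $s_{n+1}<1$ and $\sup_t\|a(t,\cdot)\|_{L_2(\nu)}\le B$. Put $L=\log_2(4B/s_n)$. For $N\ge220nL$ there is an ordinary histogram with at most $N$ bins such that*

$$\Delta_\delta(\varphi)\le(1+130\,nL/N)\,\Delta_{n,\delta}$$

*for all $\delta\ge0$ and all source sets (2.1).*

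*Proof.* Schur's test gives $s_1=1$. Since $s_{n+1}<1$, the singular function $1$ belongs to $V$. Every $f\in V$ equals $Ax$ with $\|x\|\le\|f\|/s_n$. After removal of a null set, Theorem 3.3 therefore applies with $K=B/s_n$. Conclude by Lemma 4.1. ∎

*Remark 4.1.* For Gaussian noise the same designs also serve nonlinear procedures and other source sets. Suppose that $\operatorname{dist}(Ax,V)\le\rho$ and $\delta>0$.

By adding independent Gaussian noise to $Gy_\delta$, we obtain an observation distributed as $GAx+(1+\kappa)\delta\xi$. Here $\|GAx-Ax\|\le(1+\kappa)\rho$. So the binned data simulate the complete observation at noise level $(1+\kappa)\delta$, up to a total variation distance of at most $\rho/\delta$.

*Remark 4.2.* We do not know whether exactly $n$ weighted bins always achieve $\Delta_{n,\delta}$ up to an absolute factor.

### 4.2. Noise measured in $L_p$

**Theorem 4.3.** *Let $V$ be an $n$-dimensional Chebyshev space in $L_p$. Take the bins, nodes and weight of Theorem 3.2 for $N=120n$. From the data*

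$$\int_Jy_\delta\,d\mu\quad(p=1),\qquad\int_Jy_\delta\,w^{p-1}d\mu\quad(1<p<\infty),\qquad y_\delta(t_J)\quad(p=\infty)$$

*one can determine $\tilde y\in V$ such that, for all $y,y_\delta\in L_p$,*

$$\|y-\tilde y\|_p\le5\operatorname{dist}_p(y,V)+4\|y-y_\delta\|_p.$$

*Proof.* For $p<\infty$ put

$$Qy=\sum_J\frac{\int_Jy\,w^{p-1}d\mu}{\int_Jw^p\,d\mu}\,w\chi_J,$$

where $w^0=1$ and terms with zero denominator are omitted. For $p=\infty$ put $Qy=\sum_Jy(t_J)w\chi_J$.

In both cases $Q$ is a contraction, and for $p<\infty$ it fixes the functions $w\chi_J$. So (3.6) yields

$$\|f\|_p\le2\|Qf\|_p,\qquad f\in V.\tag{4.1}$$

Let $\tilde y$ minimize $\|Qy_\delta-Q\tilde y\|_p$ over $V$. Let $f\in V$ be a best approximation to $y$, with error $\rho$. Then

$$\|\tilde y-f\|_p\le4\|Qy_\delta-Qf\|_p\le4\rho+4\|Qy_\delta-Qy\|_p.$$

Consequently

$$\|y-\tilde y\|_p\le5\rho+4\|Qy_\delta-Qy\|_p,\tag{4.2}$$

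which implies the assertion. ∎

*Remark 4.3.* Suppose that $\|\xi\|_p\le1$ and that $V$ approximates $A\mathfrak M$ to within $\delta$. Then $120n$ numbers can be turned into complete data of noise level $9\delta$, to which any regularization method may be applied.

For a totally positive kernel, any $n$ independent sections $a(\cdot,\tau_j)$ span a Chebyshev space. For continuous nondegenerate kernels on a square, with Lebesgue measure and $p=1,2,\infty$, such a space attains the Kolmogorov $n$-width in $L_p$ of the image of the unit ball of $L_p$. See Pinkus (1985), Chapters IV and V.

## 5. Lower bounds

**Proposition 5.1.**

1. *For $p=2$, the order $n/N$ in (3.6) cannot be improved when $N\ge n$.*
2. *Under the assumptions of Theorem 3.3, order $n\log K$ bins may be necessary even to obtain $\|Qf\|\ge\|f\|/2$ on $V$.*
3. *Theorem 4.1 fails, with any absolute constant, if either the weight or total positivity is dropped.*

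*Proof.* 1. Take the trigonometric polynomials of degree $m$ on $[0,2\pi)$, so that $n=2m+1$. On an interval of length $l$, approximate $\cos mt$ and $\sin mt$ by multiples of a single function. The sum of the squared errors is at least the smaller eigenvalue of their Gram matrix, which is

$$\tfrac12\big(l-|\sin ml|/m\big)\ge c\,l\min\{1,m^2l^2\}.$$

Bins and gaps form at most $2N+1$ intervals. Those of length at least $\pi/(2N+1)$ cover half the period. The total squared error is thus at least $c'(n/N)^2$.

2. On $(0,1]$ let $g(t)=\min\{t^{-1/2},e^{T/2}\}$. Then $\|g\|_2^2=T+1$, and $(\int_Jg)^2\le4|J|$ for every interval $J$.

Divide $(0,1]$ into $k$ equal blocks. Let $V$ consist of the functions of the form $\alpha_j+\beta_jg(kt-j+1)$ on the $j$-th block. Since $g$ is monotone, this is a Chebyshev space of dimension $n=2k$. For $T\ge\max\{30,\ln k\}$ one can take $K^2=k(1+e^T)$, so that $\ln K\asymp T$.

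Let $f$ correspond to $\alpha_j=0$ and $\beta_j=1$. Splitting the bins at the ends of the blocks shows that $\|Qf\|^2\le4(N+k)/k$. Hence $\|Qf\|\ge\|f\|/2$ forces $N\ge nT/64$.

3. Let $A$ be an orthogonal projector of rank $n$ in $L_2(0,1)$, and let $\mathfrak M$ be the unit ball of its range. Then $\Delta_{n,\delta}\le\delta\sqrt n$. If $S=SQ$ and $b(S)\le1/2$, then

$$n/2\le\operatorname{tr}(ASQA)\le\|S\|_{HS}\|QA\|_{HS}.$$

Therefore

$$\Delta_\delta(\varphi)\ge\min\Big\{\frac12,\ \frac{\delta n}{2\|QA\|_{HS}}\Big\}.$$

The projector onto $g$ has a totally positive kernel. For ordinary histograms it satisfies $\|QA\|_{HS}^2\le4N/(T+1)$. Letting $T$ grow, with $\delta$ small, shows that the weight is needed.

Next let $A$ project onto $n$ orthonormal functions of period $1/N$. A unit vector $\varphi_i$ supported in $J$ satisfies $\|A\varphi_i\|^2\le|J|+1/N$. Hence $\|QA\|_{HS}^2\le2$ for every weighted histogram with $N$ bins. For $\delta=1/n$ we get $\Delta_\delta(\varphi)\ge\sqrt{n/8}\,\Delta_{n,\delta}$, however large $N$ is. ∎

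## 6. Application to mixtures and to Fujita's equation

Let the functions $a(\cdot,\tau)$ be probability densities with respect to $\mu$. We observe $m$ independent draws from a mixture $y=\int a(\cdot,\tau)\,dx(\tau)$, where $x$ is an unknown probability measure, and retain only bin counts.

**Theorem 6.1.** *Suppose that every $a(\cdot,\tau)$ lies within $L_1$ distance $\rho$ of one $n$-dimensional Chebyshev space in $L_1$. Then there are at most $120n$ bins such that any two mixtures satisfy*

$$\|y-y'\|_1\le2\sum_J\Big|\int_J(y-y')\,d\mu\Big|+6\rho.$$

*Moreover, an estimator based on the counts in these bins satisfies*

$$\sup_x\mathbf E\|y-\tilde y\|_1\le5\rho+44\sqrt{n/m}.$$

*Proof.* Use Theorem 4.3 with $p=1$. By convexity, every mixture lies within $\rho$ of $V$. Choose $f\in V$ within $2\rho$ of $y-y'$. By (4.1),

$$\|y-y'\|_1\le2\rho+2\|Qf\|_1\le6\rho+2\|Q(y-y')\|_1.$$

This gives the first claim.

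For the second, insert the relative frequencies in place of $\int_Jy_\delta\,d\mu$. The last norm in (4.2) then has expectation at most

$$\sum_J\Big(\frac1m\int_Jy\,d\mu\Big)^{1/2}\le\sqrt{120n/m}.\qquad∎$$

For example, let $a(t,\tau)=e^{t\tau}/Z(\tau)$ be an exponential family, where $\mu$ has infinite support. Let $\tau$ range over a compact interval in the interior of the natural parameter set. The map $\tau\mapsto e^{t\tau}\in L_1(\mu)$ is holomorphic near this interval. Interpolation in $\tau$ at $n$ Chebyshev nodes $\tau_j$ thus gives $\rho\le Cq^n$, with $q<1$, for the Chebyshev space spanned by the $e^{t\tau_j}$. For every such family, $O(\log m)$ ordinary bins therefore estimate all mixture densities with $L_1$ error $O(\sqrt{\log m/m})$.

Finally, Fujita's equation of sedimentation analysis has the kernel

$$a(t,\tau)=\frac{\theta\tau\,e^{-\theta t\tau}}{1-e^{-\theta\tau}},\qquad0\le t\le1,\quad0<\tau<\tau_0,$$

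where $\theta>0$. It is totally positive after reflection of $\tau$. Let $\nu$ be Lebesgue measure, and let $\mu$ be any finite measure on $[0,1]$ with infinite support.

**Corollary 6.1.** *Consider Fujita's equation with white noise, a fixed source set (2.1) and a fixed $0<\varepsilon\le1$. As $\delta\to0$, there are weighted histograms with*

$$O\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)$$

*bins such that $\Delta_\delta(\varphi)\le(1+\varepsilon)^2\inf_k\Delta_{k,\delta}$.*

*Proof.* Truncating the exponential series gives $s_{n+1}\le C(\theta\tau_0)^n/n!$. So $s_{n+1}\psi(s_1)\le\varepsilon\delta$ for some $n$ of the stated order.

Every linear estimator satisfies $\delta\|S\|\le e(S)$. Hence $b(S\Pi)\le b(S)+\varepsilon e(S)$, and $e(S\Pi)\le(1+\varepsilon)e(S)$. It follows that $\Delta_{n,\delta}\le(1+\varepsilon)\inf_k\Delta_{k,\delta}$. Apply Theorem 4.1 with $N=\lceil60n/\varepsilon\rceil$. ∎
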